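# Which Narratives Can Sell Certainty?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Eliaz and Spiegler's model of competing narratives, a narrator selects binary variables, arranges them in a causal graph and fits the graph to accurate data, in order to suggest that an ineffective action affects a consequence. We classify all collections of *perfect* graphs by their capacity to do so, when the selection of variables is unrestricted. There are only two possibilities. Either the collection induces every interior belief that is consistent with the status quo, or its beliefs are bounded away from certainty, however many variables it uses. The first case occurs exactly when the parts of the graphs that connect action to consequence contain arbitrarily large hierarchies or long-memory chains as induced minors. With smooth, strictly convex policy costs and increasingly rich menus of narratives, all such collections lead to the same limiting equilibrium, in which opposing policies rest on opposing certainties. This disproves the conjecture that prevailing narratives are linear chains.

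## 1 Introduction

Political stories often promise certainty: a tariff will bring the jobs back. If the audience checks every step of the story against data, one might hope that some doubt must survive. Whether it does depends on the form of the story.

We study this question in the model of Eliaz and Spiegler (2018, 2020), henceforth ES. A narrative is a directed acyclic graph (DAG), such as

$$\text{tariff}\rightarrow\text{imports}\rightarrow\text{factory orders}\rightarrow\text{employment},$$

together with a selection of binary variables to occupy its nodes. The public estimates each causal step correctly and combines the estimates as the graph prescribes. In truth, action and consequence are independent. ES concentrate on *perfect* DAGs, in which any two causes of a variable are linked, because these never misrepresent the results of the status-quo policy.

The collection of admissible graphs is a primitive of this model. ES solve the three-variable case and conjecture that, with more variables, prevailing narratives are long linear chains. They ask which beliefs large narratives induce, and whether competition favors narratives with many variables.

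Consider two ways to elaborate the tariff story. The narrator can organize it into *subplots*: the whole story unfolds against a background variable, each half has a further background of its own, and so on. Or he can give it a *long memory*, so that each variable depends on many of its predecessors.

Our main theorem shows that these are the only two routes to false certainty. Take any collection of perfect DAGs.

- If it contains arbitrarily large instances of either pattern, a narrator who is free to select variables can induce every interior belief consistent with the status quo.
- Otherwise, every action-consequence pair keeps a subjective probability bounded away from zero, whatever the number and identity of the variables.

The same dividing line is drawn by a numerical index, *depth*, which can be computed from the graph in polynomial time.

The familiar measures of complexity do not locate this line. Narratives with a bounded number of direct causes per variable cannot approach certainty at any length. Neither can chains with arbitrarily many common control variables. Yet some narratives come arbitrarily close although the consequence is only two links from the action.

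The classification also describes the outcome of competition. When depth is unbounded and narrators gain access to ever richer menus, equilibria converge, under standard conditions on costs, to a limit that does not depend on the collection. In that limit two camps hold opposite extreme beliefs. The depth of every prevailing narrative tends to infinity along the way.

*Related literature*

The model of belief formation is due to Spiegler (2016), and Spiegler (2017) develops the role of perfect DAGs. References to specific statements in ES are to the 2018 version.

The closest paper is Eliaz, Spiegler and Weiss (2021). For perfect recursive systems of linear regressions, they show that a chain maximizes the false correlation, and that the maximum tends to one with the number of variables. In their partial analysis of binary variables, the constant $1/e$ of Claim 1 below arises for uniformly distributed chains. Our question concerns arbitrary collections of graphs, and the reduction to chains is not available for it.

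Repeated conditional expectations can approximately rearrange a random variable (Cherny and Grigoriev (2007)). Fritz and Rivera (2025) prove a stronger version and explain it through countercurrent heat exchange. These results place no restriction on the conditioning information. Claim 2 is a recursive version of the same idea. Our contribution is to determine which graphs on binary variables can carry it out, and to show that no other method works in the remaining graphs.

Two further ideas are borrowed. Our construction uses the one-time pad (Shannon (1949)). Our impossibility proof adapts Sonin's (1987, 2008) moving barriers for martingales with boundedly many values at each date. We need a barrier that is chosen without knowledge of the future and is rarely crossed in one direction, and we construct it from scratch.

Schwartzstein and Sunderam (2021) and Burkovskaya and Starkov (2026) study persuasion when the audience judges a model by its fit to the data. Ambuehl, Bhui and Thysen (2026) survey work on subjective causal models.

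## 2 The Model

Let $R$ be a DAG on a finite set of nodes that includes an *action* $a$ and a *consequence* $y$. Node $i$ carries a variable $x_i\in\{0,1\}$, and $R(i)$ is its set of parents. We write $a,y$ for $x_a,x_y$.

Fix $\alpha,\mu\in(0,1)$. A *narrative* is a pair $(p,R)$, where $p$ is a full-support distribution with $p(a=1)=\alpha$ and $p(y=1\mid a)=\mu$. The conditional distribution $q$ of the other variables given $(a,y)$ is otherwise arbitrary. It represents the narrator's selection of variables. The narrative induces

$$p_R(x)=\prod_i p(x_i\mid x_{R(i)})$$

and the *belief* $b=(b_0,b_1)$, where $b_i=p_R(y=1\mid a=i)$.

*Perfect DAGs*

Throughout, $R$ is perfect: any two parents of a node are linked. We use the following standard facts (Lauritzen (1996), Cowell et al. (1999)). The maximal cliques of $R$ can be arranged in a *junction tree*, in which the cliques that contain any given node form a subtree. Moreover,

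$$p_R(x)=\frac{\prod_C p(x_C)}{\prod_S p(x_S)},\tag{1}$$

where $C$ ranges over maximal cliques and $S$ over intersections of neighboring cliques in the tree. The distribution $p_R$ agrees with $p$ on every clique. Separation in the undirected version of $R$ implies conditional independence under $p_R$.

We therefore ignore the directions of links. We also assume that a path connects $a$ to $y$, since otherwise $b=(\mu,\mu)$.

Because $p_R(x)\le p(x_C)$ for every clique $C$, formula (1) extends continuously to distributions without full support, with $0/0=0$. Our constructions use such distributions. Their beliefs are limits of beliefs induced by full-support narratives with the same $\alpha,\mu$.

*Certainty and doubt*

Since marginals are undistorted, every belief lies in the segment

$$F(\alpha,\mu)=\{b\in[0,1]^2:\ \alpha b_1+(1-\alpha)b_0=\mu\}.$$

This is what consistency with the status quo means. The two endpoints of the segment are the beliefs under which the consequence of some action is certain.

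**Definition 1.** A collection $\mathcal R$ of perfect DAGs is *universal* at $(\alpha,\mu)$ if its narratives induce every belief in $F(\alpha,\mu)\cap(0,1)^2$. It *leaves doubt* at $(\alpha,\mu)$ if all the beliefs they induce lie in $[\delta,1-\delta]^2$ for some $\delta>0$.

The collection may be infinite, and its members may have different numbers of nodes.

## 3 An Example: Subplots

We begin with linear narratives, whose DAG is a single path from $a$ to $y$.

**Claim 1.** *Let $\alpha=\mu=\frac12$. A linear narrative of any length has $b_1\le\frac12(1+e^{-1})<0.69$.*

**Proof.** The subjective correlation of $a$ and $y$ is $2b_1-1$. In a binary Markov chain it equals the product of the correlations along the links. If it is positive, relabel the intermediate variables so that every link has positive correlation.

Consider a link with cell probabilities $\pi_{ij}$, and let $d=\pi_{01}+\pi_{10}$. Its covariance is at most $\pi_{11}\pi_{00}$. The product of its variances is at least $\pi_{11}(\pi_{11}+d)\pi_{00}(\pi_{00}+d)$. Its correlation is therefore at most

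$$\Big[\Big(1+\frac d{\pi_{11}}\Big)\Big(1+\frac d{\pi_{00}}\Big)\Big]^{-1/2}\le\frac{1-d}{1+d}\le e^{-2d},$$

where the first inequality uses convexity of $x\mapsto\log(1+d/x)$. The values of $d$ along the chain sum to at least $p(a\ne y)=\frac12$. ∎

Now take the perfect DAG on $a,x_2,x_3,y$ that has every forward link except $a\to y$. Let $x_2=a\oplus y$, where $\oplus$ is addition modulo two, and let $x_3=ay$. When $\alpha=\mu=\frac12$, this gives $b_1=\frac34$. Thus four variables outperform every chain.

It follows that Proposition 2 of ES (2018), which reduces perfect narratives to binary linear ones, does not hold as stated. The last step of its proof merges values of a multi-valued variable, and merging can change the belief.

The example can be iterated. Let $T_0$ be a single link. Obtain $T_{r+1}$ by identifying the last node of one copy of $T_r$ with the first node of another, and adding a *background* node linked to all other nodes. The four-node example is $T_1$.

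Explicitly, $T_r$ has a *spine* $u_0,\dots,u_n$, where $n=2^r$. Call the link between $u_{l-1}$ and $u_l$ step $l$. Repeatedly halving the steps $1,\dots,n$ produces *blocks*, and each block $\beta$ with at least two steps has a background $z_\beta$. Let

$$Z_l=\{u_l\}\cup\{z_\beta:\ \beta\text{ contains steps }l\text{ and }l+1\}.\tag{2}$$

The maximal cliques are the sets $Z_{l-1}\cup Z_l$, and they form a junction tree in this order. Directing links by order of first appearance makes $T_r$ a perfect DAG.

**Claim 2.** *Let $u_0,u_n$ be any binary variables with equal means. The other variables of $T_r$ can be chosen so that*

$$p_{T_r}(u_0\ne u_n)=c_r\,p(u_0\ne u_n),$$

*where $c_0=1$ and $c_{r+1}=c_r-c_r^2/2$. In particular, $c_r\le2/(r+2)$.*

**Proof.** The case $r=0$ is immediate. In $T_{r+1}$, let the outermost background $z$ indicate that the two end variables differ. It belongs to every maximal clique. Hence $z$ has its correct marginal, and conditional on $z$, formula (1) factorizes $p(\cdot\mid z)$ according to the rest of the graph.

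Given $z=0$, set every spine variable equal to $u_0$ and every other background to zero. The ends are then believed to agree.

Given $z=1$, each end is a fair coin, because the means are equal. Let the middle variable be an independent fair coin, and apply the inductive hypothesis to each half. Each half is believed to reverse its input with probability $c_r/2$. Since the marginals are uniform, this probability does not depend on the input. The ends are therefore believed to differ with probability $c_r(1-c_r/2)$.

Finally, $1/c_{r+1}\ge1/c_r+1/2$. ∎

When $\alpha=\mu=\frac12$, the belief $b_1=1-c_r/2$ tends to one. Sufficiently nested subplots make an irrelevant action look like a guarantee.

## 4 Analysis

### 4.1 Patterns and Depth

The *core* of $R$ is the undirected subgraph induced by the nodes that lie on some chordless path from $a$ to $y$.

**Definition 2.** $R$ *contains* a graph $G$ if $G$ is an induced minor of its core. That is, there are disjoint connected sets of core nodes, one for each node of $G$, such that two sets are linked if and only if the corresponding nodes are linked in $G$. These sets form a *copy* of $G$.

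Two patterns matter.

- The *hierarchy* $H_r$. The graph $H_1$ is one node. The graph $H_{r+1}$ consists of two mutually unlinked copies of $H_r$ and one node linked to all others.
- The *long-memory chain* $L_r$. Its nodes are $1,\dots,2r$, and two nodes are linked when they differ by at most $r$.

The backgrounds of $T_r$ form $H_r$. The graph $L_r$ describes $2r$ periods of a process in which each variable depends on the previous $r$.

The next lemma arranges the core in time. It refines the junction-tree reduction in ES.

**Lemma 1.** *There is a sequence of node sets $S_0=\{a\},S_1,\dots,S_m=\{y\}$ with the following properties.*

1. *Each $S_{t-1}\cup S_t$ is a clique, and $X_t=x_{S_t}$ is a Markov chain under $p_R$ for every $p$.*
2. *The dates $t$ at which a node belongs to $S_t$ form an interval. Every date is the first date of some node and the last date of some node.*
3. *The nodes that appear are exactly the core nodes. Two of them are linked if and only if their intervals are at distance at most one.*

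Fix such a *timeline* for each $R$; our results hold for any choice. For $T_r$ we use (2). A node is *present* at $t$ if it belongs to $S_t$. By property 1, $f_t=p_R(a=1\mid X_t)$ satisfies

$$f_0=a,\qquad f_t=E_p[f_{t-1}\mid X_t],\tag{3}$$

and $f_m$ determines the belief.

A *window* is an interval of dates $[i,j]$ with $i<j$. A date $t$ in it is *$w$-wide in $[i,j]$* if

$$|S_t\setminus S_i|\ge w\quad\text{and}\quad|S_t\setminus S_j|\ge w.$$

Thus many of the present variables entered during the window, and many will leave during it.

**Definition 3.** Every window has $w$-depth at least $0$. The window $[i,j]$ has $w$-depth at least $r+1$ if there are dates $i<i'<t<j'<j$ such that:

- every date in $[i',j']$ is $w$-wide in $[i,j]$;
- both $[i',t]$ and $[t,j']$ have $w$-depth at least $r$.

The *depth* of $R$ is the largest $r$ for which $[0,m]$ has $r$-depth at least $r$.

Enlarging a window or lowering $w$ cannot reduce its $w$-depth. The proof of Lemma 1 constructs a timeline in polynomial time, and depth can then be computed by dynamic programming over windows.

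### 4.2 The Dichotomy

**Theorem.** *For any collection $\mathcal R$ of perfect DAGs on binary variables, the following are equivalent.*

*(i) $\mathcal R$ is universal at every $(\alpha,\mu)$.*

*(ii) $\mathcal R$ fails to leave doubt at some $(\alpha,\mu)$.*

*(iii) For every $r$, some member of $\mathcal R$ contains $H_r$ or $L_r$.*

*(iv) Depth is unbounded on $\mathcal R$.*

The theorem rests on three propositions, which are proved in the Appendix.

**Proposition 1.** *For all $r,w$ there is $k$ such that, if $R$ contains $H_k$ or $L_k$, then $[0,m]$ has $w$-depth at least $r$.*

**Proposition 2.** *Suppose $[0,m]$ has $2^{r+3}$-depth at least $r$. Then, allowing distributions without full support, $R$ induces every belief that $T_r$ induces.*

**Proposition 3.** *For every $r$ there is a function $\Gamma_r:(0,1]\to[1,\infty)$ such that, if $R$ contains neither $H_r$ nor $L_r$, then*

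$$p(a=i,y=j)\le\Gamma_r(\eta)\,p_R(a=i,y=j)+\eta$$

*for every full-support $p$, all $i,j\in\{0,1\}$ and all $\eta\in(0,1]$.*

**Proof of the Theorem.** Clearly (i) implies (ii). If (iii) fails, apply Proposition 3 with $\eta$ equal to half the smallest of the four probabilities $p(a=i,y=j)$. This shows that $\mathcal R$ leaves doubt at every $(\alpha,\mu)$, so (ii) implies (iii). By Proposition 1, (iii) implies (iv).

Assume (iv), and fix $b\in F(\alpha,\mu)$. Choose a binary variable $v$ with $p(v=1)=\alpha$ and $p(y=1\mid v=i)=b_i$. In $T_{r+1}$, make the outermost background constant and put $v$ in the middle of the spine. Apply Claim 2 to the first half, which runs from $a$ to $v$. In the second half, set the remaining spine variables equal to $y$ and the backgrounds to zero.

The subjective distribution of $(v,y)$ is then correct, and $a\ne v$ has subjective probability at most $c_r$. The induced beliefs therefore converge to $b$. By Proposition 2, members of $\mathcal R$ approximate $b$ as well.

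For fixed $R$, the set of induced beliefs is the continuous image of a convex set, and it includes $(\mu,\mu)$. It is therefore a subsegment of $F(\alpha,\mu)$ containing that point. Since both endpoints can be approximated, every interior belief is attained exactly. ∎

Proposition 2 must overcome the fact that a variable which stays in the story too long makes the public's inference more accurate. The narrator solves this by splitting a variable into two parts that are individually uninformative. It then affects inference only while both parts are present. This is how a long-memory chain imitates subplots.

Proposition 3 must rule out the accumulation of small distortions over an arbitrarily long timeline. Its proof cuts the timeline at dates where few variables are in transit, and bounds the total distortion independently of the number of cuts.

### 4.3 Implications

*Few causes.* If every node has at most $k$ parents, then $|S_t|\le k+1$, so depth is at most $k+1$. Such narratives leave doubt at any length.

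*Common controls.* Add to a chain any number of nodes that are linked to all others. They are present at every date except $0$ and $m$. Hence no window inside $[1,m-1]$ has a $2$-wide date, and depth is at most one. These narratives also leave doubt, although their cliques are arbitrarily large.

*Both patterns are needed.* The graphs $L_r$, directed forward with $a=1$ and $y=2r$, are their own cores and so form a universal collection. In each of them, $y$ is at most two links from $a$. Each is covered by two cliques, so none contains $H_3$. Conversely, the universal collection $\{T_r\}$ does not contain $L_6$, as we verify in the Appendix.

*Other primitives.* The proof never uses the independence of $a$ and $y$, so any fixed full-support joint distribution would do. The classification is also unchanged if auxiliary variables may take up to $k$ values, for a fixed $k\ge2$. One replaces $2^w$ by $k^w$ in Step 3 of the proof of Proposition 3.

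## 5 Prevailing Narratives

We now apply the equilibrium concept of ES. A policy $d\in D=[\varepsilon,1-\varepsilon]$, where $0<\varepsilon<\frac12$, is a proposed frequency of $a=1$. Under belief $b$, it yields anticipatory utility

$$U(b,d)=db_1+(1-d)b_0-C(d-d^*).$$

We assume that $d^*$ is interior to $D$, and that $C$ is differentiable and strictly convex with $C(0)=C'(0)=0$.

A *menu* is a nonempty finite set of pairs $(q,R)$, where $R\in\mathcal R$ and $q$ has full support. Given $\alpha$, each pair defines a narrative. An *equilibrium* consists of $\alpha$ and a distribution $\sigma$ over menu items and policies, such that $\sigma$ is supported on maximizers of $U$ and its mean policy is $\alpha$. Existence follows from Kakutani's theorem.

A sequence of menus *exhausts* $\mathcal R$ if, for every $R\in\mathcal R$ and every $q$, there are $q_n\to q$ such that $(q_n,R)$ belongs to the $n$-th menu for all large $n$.

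**Proposition 4.** *Fix $\mu,D,d^*$ and $C$ as above.*

*(i) If depth is bounded on $\mathcal R$, there is $\delta>0$ such that all prevailing beliefs, in every equilibrium of every menu, lie in $[\delta,1-\delta]^2$.*

*(ii) Suppose depth is unbounded, and take any equilibria of a sequence of menus that exhausts $\mathcal R$. The action frequencies converge to some $\alpha^\infty$. The distributions of $(b,d)$ converge to a distribution on two points, which pair the endpoints of $F(\alpha^\infty,\mu)$ with policies $d_l<d^*<d_r$. These limits do not depend on $\mathcal R$, the menus or the selected equilibria. The smallest depth of a prevailing narrative tends to infinity.*

**Proof.** For (i), the Theorem gives an $r$ such that no member contains $H_r$ or $L_r$. Since $\alpha\in D$, we can apply Proposition 3 with $\eta=\varepsilon\min\{\mu,1-\mu\}/2$.

For (ii), take a subsequence along which the action frequencies converge to some $\alpha$ and the distributions of $(b,d)$ converge. By universality, exhaustion and continuity of $p_R$, every limit of prevailing pairs maximizes $U$ on $F(\alpha,\mu)\times D$.

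Writing $s=b_1-b_0$, we have

$$U=\mu+s(d-\alpha)-C(d-d^*),\qquad -s_l(\alpha)\le s\le s_r(\alpha),$$

where

$$s_r(\alpha)=\min\Big\{\frac\mu\alpha,\frac{1-\mu}{1-\alpha}\Big\},\qquad s_l(\alpha)=\min\Big\{\frac\mu{1-\alpha},\frac{1-\mu}\alpha\Big\}.$$

The maximum exceeds $\mu$: take $d=d^*$ if $\alpha\ne d^*$, and a nearby policy otherwise. Hence every maximizer has $d\neq\alpha$, with $s=s_r(\alpha)$ if $d>\alpha$ and $s=-s_l(\alpha)$ if $d<\alpha$. These two slopes have unique optimal policies $d_r>d^*$ and $d_l<d^*$. Because the mean policy is $\alpha$, both pairs must occur, and their weights are determined.

For fixed $d\in D$, the quantity $s_r(\alpha)(d-\alpha)$ is strictly decreasing in $\alpha<d$, and $s_l(\alpha)(\alpha-d)$ is strictly increasing in $\alpha>d$. Suppose two subsequences had limits $\alpha<\alpha'$. Using the higher policy of $\alpha'$ shows that maximal utility is greater at $\alpha$. Using the lower policy of $\alpha$ shows the reverse. The limit is therefore unique.

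Finally, if prevailing narratives of bounded depth occurred along a subsequence, their beliefs would stay in some $[\delta,1-\delta]^2$, as in (i). But every limit of prevailing beliefs is an endpoint. ∎

In particular, when all perfect DAGs are admissible and menus are sufficiently rich in this sense, no prevailing narrative is linear. Competition does favor many variables, and it requires them to form a large hierarchy or a large long-memory chain.

## 6 Conclusion

Fitting a perfect causal model to accurate data either guarantees residual doubt or excludes no interior belief that respects the status quo. Two graph patterns determine which case applies. A public that rejects deep subplots and long memories is protected from false certainty even if it accepts stories of any length.

The guarantee of doubt holds for any pool of variables, whereas universality relies on the narrator's freedom to select them. The bound $\delta$ supplied by our proof deteriorates very quickly with depth, and we do not know its true order. The corresponding classification for imperfect DAGs also remains open.

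## Appendix: Proofs

The *span* of a set of nodes is the union of their intervals. By Lemma 1, a set of core nodes is connected exactly when its span is an interval. Two disjoint connected sets are linked exactly when their spans are at distance at most one.

A minimal set of nodes whose span covers a given interval is connected, and at most two of its members are present at any date. The latter holds because, among three intervals with a common point, one is contained in the union of the other two.

### Proof of Lemma 1

Take a path $C_1,\dots,C_k$ in a junction tree, with $a\in C_1$ and $y\in C_k$. Put $S_0=\{a\}$, $S_k=\{y\}$, and $S_t=C_t\cap C_{t+1}$ otherwise. The facts in Section 2 give property 1 and the interval property. Also, each $S_t$ meets every path from $a$ to $y$, so it is nonempty.

Suppose two nodes that appear in the sequence are linked. Their subtrees meet each other and the chosen path. By the Helly property of subtrees, both nodes lie in some $C_t$, and hence in $S_{t-1}\cup S_t$. This proves the rule for links in property 3.

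Whenever a set $S_t$ contains a neighboring set, delete $S_t$. The first and last sets remain $\{a\}$ and $\{y\}$. The union of the newly adjacent sets is a clique, and a subsequence of a Markov chain is Markov. Any node of $S_t$ that still appears belongs to a neighboring set, so the rule for links is preserved. When no deletion is possible, property 2 holds.

It remains to identify the core. Let $v\ne a,y$ appear in the sequence. By property 2, the nodes whose last dates precede the interval of $v$ connect $a$ to $v$. The nodes whose first dates follow that interval connect $v$ to $y$. These two groups are unlinked, so shortest paths through them combine into a chordless path.

Conversely, a chordless path from $a$ to $y$ meets every $S_t$. Those of its nodes that appear therefore form a connected set containing $a$ and $y$. This set must be the whole path. ∎

### Proof of Proposition 1

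We may assume $w\ge1$.

*Hierarchies.* Let $k(r)=1+r(w+1)$. We show by induction that if a copy of $H_{k(r)}$ has total span $[u,v]\subseteq[1,m-1]$, then $[u-1,v+1]$ has $w$-depth at least $r$. The case $r=0$ is trivial.

A copy of $H_{k(r+1)}$ includes four mutually unlinked copies of $H_{k(r)}$, and $w$ further sets that are linked to all four. Order the spans of the four copies as $I_1<I_2<I_3<I_4$. Successive spans are at distance at least two. Each of the $w$ sets covers every date strictly between $I_1$ and $I_4$, so these dates are $w$-wide in $[u-1,v+1]$. Definition 3 now applies with

$$i'=\min I_2-1,\qquad t=\max I_2+1,\qquad j'=\max I_3+1.$$

Finally, a copy of $H_{k(r)+2}$ includes four mutually unlinked copies of $H_{k(r)}$, and the second of them avoids dates $0$ and $m$.

*Long-memory chains.* In a copy of $L_k$, let $G_u$ and $G'_u$ be the spans corresponding to nodes $u$ and $k+u$, for $1\le u\le k$. The $G_u$ are pairwise within distance one, and so are the $G'_u$. The spans $G_u$ and $G'_v$ are within distance one exactly when $v\le u$.

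Depth is invariant to reversing time, so assume $G_1$ lies to the left of $G'_k$. Then so does every $G_u$ with $u<k$, because it is within distance one of $G_1$. Likewise, $G_u$ lies to the left of $G'_v$ whenever $u<v$. With $e_u=\max G_u$ and $s_u=\min G'_u$, we obtain

$$e_{u-1}+2\le s_u\le e_u+1\qquad(2\le u\le k).$$

Thus $e_u$ is strictly increasing. For $2\le u\le k-1$, proximity to $G_1$ and to $G'_k$ gives

$$G_u\supseteq[e_2,e_u],\qquad G'_u\supseteq[s_u,e_{k-1}].$$

Let $2\le u<v\le k-1$ with $v-u>2w$. Every date in $[e_{u+w+1},e_{v-w}]$ belongs to $G'_{u+1},\dots,G'_{u+w}$, which start after $e_u$. It also belongs to $G_{v-w},\dots,G_{v-1}$, which end before $e_v$. It is therefore $w$-wide in $[e_u,e_v]$.

Put $\ell(0)=1$ and $\ell(r+1)=2\ell(r)+2w+1$. By induction, $[e_u,e_v]$ has $w$-depth at least $r$ whenever $v-u\ge\ell(r)$. Any $k\ge\max\{k(r)+2,\ell(r)+3\}$ proves the proposition. ∎

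We can now verify that $T_r$ does not contain $L_6$. Given a copy of $L_6$, every date in $[e_2,e_5]$ belongs to $G_3\cup G'_3$ and to $G_4\cup G'_4$. So at every date of this window, at least two of the present nodes are not present throughout it. In the timeline (2), take a date in the window that is divisible by the highest power of two. Every background present at that date is present throughout the window, and only one spine node remains.

### Proof of Proposition 2

Fix a joint distribution of the variables of $T_r$, with $u_0=a$ and $u_n=y$. Call these the *original* variables. We define the variables of $R$ from them and from independent fair coins.

Definition 3 assigns a window $I_\beta=[i_\beta,j_\beta]$ to each block $\beta$, including the single steps. If $\beta$ has halves $\beta',\beta''$, then $j_{\beta'}=i_{\beta''}$, and every date of $J_\beta=I_{\beta'}\cup I_{\beta''}$ is $8n$-wide in $I_\beta$. Let $\lambda_l$ be the left endpoint of the window of step $l$. Partition the dates into

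$$E_0=[0,\lambda_1],\qquad E_l=[\lambda_l+1,\lambda_{l+1}]\quad(0<l<n),\qquad E_n=[\lambda_n+1,m].$$

*Step 1: Revealing $u_l$ exactly on $E_l$*

Call a node *local* to $E_l$ if its interval lies in $E_l$. If the local nodes cover $E_l$, choose a minimal cover and give its members the value $u_l$.

Otherwise, let $\tau\le\tau'$ be the first and last uncovered dates. Cover the parts of $E_l$ before $\tau$ and after $\tau'$ minimally by local nodes, again with value $u_l$. These nodes are absent on $[\tau,\tau']$. By Lemma 1, some node $h_l$ has first date $\tau$, and some node $g_l$ has last date $\tau'$. Neither is local. Hence $g_l$ starts before $E_l$, $h_l$ ends after $E_l$, and both are present exactly on $[\tau,\tau']$. We require

$$x_{h_l}=x_{g_l}\oplus u_l.\tag{4}$$

These requirements are compatible. A node is $g_l$ for at most one $l$ and $h_l$ for at most one $l$, and such a node is local to no part of the partition. Each arrow $g_l\to h_l$ strictly increases both the first and the last date. The arrows therefore form disjoint paths. Give the first node of each path a fresh coin, and define the others by (4).

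At a date in $E_l$, the present nodes of a path are consecutive. There is at most one of them, unless they are exactly $g_l$ and $h_l$.

The nodes $a$ and $y$ are local and receive their correct values. At any date, this step uses at most $2+2(n+1)$ present nodes.

*Step 2: Revealing the backgrounds*

Treat the $n-1$ backgrounds in turn. For $z_\beta$, choose a minimal cover of $J_\beta$ by unused nodes that end before $j_\beta$. Give them all the value of one fresh coin $\kappa_\beta$. Then choose a minimal cover of $J_\beta$ by unused nodes that start after $i_\beta$, and give them the value $\kappa_\beta\oplus z_\beta$.

These choices are possible by wideness, since the number of used nodes present at any date never exceeds

$$2+2(n+1)+4(n-1)=6n<8n.$$

Both covers are represented throughout $J_\beta$. They are never both represented outside $(i_\beta,j_\beta)$. Set all remaining variables to zero.

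*Step 3: Computing the belief*

Each coin belongs to one group of nodes, either a path or a pair of covers. If a group is represented at date $t$, it reveals one bit of the form "its coin $\oplus$ a function of the original variables," and possibly also one original variable. These bits are jointly uniform and independent of all the original variables.

Thus $X_t$ carries the same information as a set $Y_t$ of original variables together with independent noise. By induction, (3) becomes $f_t=E[f_{t-1}\mid Y_t]$.

For $t\in E_l$ we have $Y_t\supseteq Z_l$, since $E_l\subseteq J_\beta$ whenever $\beta$ contains steps $l$ and $l+1$. For $0<l<n$, take the smallest such block, and let $t_l\in E_l$ be the common endpoint of the windows of its halves. Any block that does not contain both steps has its window on one side of $t_l$. Hence $Y_{t_l}=Z_l$. The same equality holds for $t_0=0$ and $t_n=m$.

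It follows that $f_t$ does not change from $t_{l-1}$ to the end of $E_{l-1}$. The law of iterated expectations, applied within $E_l$, then gives

$$f_{t_l}=E[f_{t_{l-1}}\mid Z_l].$$

This is recursion (3) for $T_r$. ∎

### Proof of Proposition 3

Write $P=p$ and $Q=p_R$. A *$t$-event* is an event determined by $X_t$. In this proof a window may consist of one date, and a *step* is a window $[t-1,t]$.

Given $\Gamma:(0,1]\to[1,\infty)$, call $[i,j]$ *$\Gamma$-tame* if

$$P(A\setminus B)\le\Gamma(\eta)\,Q(A\setminus B)+\eta\,Q(B\setminus A)\tag{5}$$

for all $i$-events $A$, $j$-events $B$ and $\eta\in(0,1]$.

Taking complements shows that tameness is invariant to reversing time. Single dates and steps are $1$-tame, because $P$ and $Q$ agree on cliques. We will show that $[0,m]$ is $\Gamma$-tame with $\Gamma$ depending only on $r$. The proposition then follows by choosing $A$ and $B$ so that $A\setminus B$ is the given action-consequence pair.

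*Step 1: Joining windows*

Let $t_0\le\dots\le t_L$, and suppose each $[t_{l-1},t_l]$ is $\Gamma$-tame. Suppose also that there is a function $\Delta$ with the following property. For every $\eta\in(0,1]$, $t_0$-event $A$ and $t_L$-event $B$, there are $t_l$-events $M_l$ such that, with $M_0=A$ and $M_{L+1}=B$,

$$\Phi:=\sum_{l=1}^{L+1}Q(M_{l-1}\setminus M_l)\le\Delta(\eta)\,Q(A\setminus B)+\eta\,Q(B\setminus A).\tag{6}$$

Then $[t_0,t_L]$ is tame, with a function that depends only on $\Gamma$ and $\Delta$. Indeed,

$$\sum_l Q(M_l\setminus M_{l-1})=\Phi+Q(B)-Q(A)\le\Phi+Q(B\setminus A),$$

and therefore

$$P(A\setminus B)\le\sum_lP(M_{l-1}\setminus M_l)\le\big(\Gamma(\eta/2)+1\big)\Phi+\frac\eta2\,Q(B\setminus A).$$

Using (6) with $\eta/(2\Gamma(\eta/2)+2)$ in place of $\eta$ gives (5).

Condition (6) always holds when $L=2$. Let $f=Q(A\mid X_{t_1})$, $\tau=\eta/(1+\eta)$, $M_1=\{f>\tau\}$ and $M_2=B$. By the Markov property,

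$$Q(A\setminus B)=E_Q[f1_{B^c}],\qquad Q(B\setminus A)=E_Q[(1-f)1_B].$$

Hence $Q(M_1\setminus B)\le Q(A\setminus B)/\tau$. Outside $M_1$ we have $f\le\eta(1-f)$, so

$$Q(A\setminus M_1)\le Q(A\setminus B)+\eta\,Q(B\setminus A).$$

Consequently, a bounded number of consecutive $\Gamma$-tame windows form a tame window, with a function that depends only on $\Gamma$ and that bound.

*Step 2: A moving barrier*

To join an unbounded number of windows, we need a combinatorial lemma. Fix a positive integer $h$ and a finite path $\xi=(\xi_t)$ in $[-\infty,\infty)$. A *fall* is a pair of dates $s<t$ with $\xi_s\ge k+1$ and $\xi_t\le k$, for some integer $0\le k<h$. Let $\varphi(\xi)$ be the largest number of falls whose time intervals overlap only at endpoints. Given thresholds $\theta_t$, a *loss* is a date $t$ with $\xi_{t-1}>\theta_{t-1}$ and $\xi_t\le\theta_t$.

**Lemma 2.** *For every integer $K\ge0$ and $\eta\in(0,1]$, there are a positive integer $h$ and a rule, using a finite random seed, with the following property. Given finite sets $V_0,V_1,\ldots\subset[-\infty,\infty)$, each with at most $K$ points in $(0,h)$, the rule chooses $\theta_t\in(0,h)$ as a function of $V_0,\dots,V_t$ and the seed. For every fixed path with $\xi_t\in V_t$, the expected number of losses is at most*

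$$\eta+(3K+1)\varphi(\xi).$$

**Proof.** For $K=0$, take $h=1$ and $\theta_t=\frac12$. Every loss is then a fall.

Let $K\ge1$, and take the rule for $(K-1,\eta/4)$, with height $h'$. Fix an integer $\nu\ge2/\eta$. Arrange open *bands* $J_1<\dots<J_{\nu+1}$ of length $h'$, with integer endpoints, separated by unit gaps from one another and from $0$ and $h$. This defines $h$.

A date $t$ is *crowded at $j$* if $V_t$ has $K$ points in $J_j$. In that case $V_t$ has no other points in $(0,h)$.

Draw $i$ uniformly from $\{1,\dots,\nu\}$. At date $t$, use the band $J_{\nu+1}$ if the latest crowded date up to and including $t$ was crowded at some $j\le i$. Otherwise use $J_i$. The band in use always contains at most $K-1$ points of $V_t$.

A *phase* is a maximal run of dates that use the same band. In each phase, restart the inductive rule, translated to that band, with a seed independent of $i$. Write $\varphi=\varphi(\xi)$.

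*Losses within phases.* Call a phase with band $J$ *active* if, during it, the path is above $\inf J$ and later below $\sup J$. Only active phases have losses.

Every phase except the first begins at a date that is crowded in a band other than its own. At that date, the path is at least $\sup J+1$ or at most $\inf J-1$. Consider two successive active phases with the same band $J$. If the second begins at or above $\sup J+1$, it contains a fall. Otherwise, a fall occurs between the first phase and the beginning of the second.

Pairing off the active phases shows that each of the two bands has at most $2\varphi+1$ of them. By induction, expected losses within phases are at most

$$(4\varphi+2)\frac\eta4+(3K-2)\varphi.$$

*Losses between phases.* A loss on switching from $J_{\nu+1}$ to $J_i$ is a one-step fall. At a loss on switching from $J_i$ to $J_{\nu+1}$, we have $\xi_{t-1}>\inf J_i$, while $\xi_t\le0$ or $\xi_t\in J_j$ for some $j\le i$. This too is a one-step fall unless $\xi_t\in J_i$. There are at most $\varphi$ one-step falls.

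Call $t$ a *catch at $j$* if it is crowded at $j$, $\xi_t\in J_j$, and the preceding crowded date, if there is one, was crowded at a higher index. Catches do not depend on the seed. Each loss not yet counted is a catch at $i$. So each catch contributes such a loss with probability at most $1/\nu$.

Let $s<t$ be successive catches, the second at $j$, and let $t'\ge s$ be the last crowded date before $t$. Either $\xi_{t'}\ge\sup J_j+1$, giving a fall from $t'$ to $t$, or $\xi_{t'}\le0$, giving a fall from $s$ to $t'$. There are therefore at most $\varphi+1$ catches.

In total, expected losses are at most

$$(4\varphi+2)\frac\eta4+(3K-2)\varphi+\varphi+(\varphi+1)\frac\eta2\le\eta+(3K+1)\varphi.\qquad∎$$

*Step 3: Joining arbitrarily many windows*

Suppose each $[t_{l-1},t_l]$ is $\Gamma$-tame, and

$$|S_{t_l}\setminus S_{t_L}|\le w\qquad\text{for all }l.\tag{7}$$

We show that $[t_0,t_L]$ is tame with a function that depends only on $\Gamma$ and $w$. By reversing time, the same conclusion holds if $|S_{t_l}\setminus S_{t_0}|\le w$ for all $l$.

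It suffices to verify (6). Fix $A,B,\eta$, and let $f_l=Q(A\mid X_{t_l})$. By the Markov property, $f_l=Q(A\mid X_{t_l},\dots,X_{t_L})$. Hence $f_L,f_{L-1},\dots,f_0$ is a martingale under $Q$.

Apply Lemma 2 with $K=2^w$ and $\eta/4$, obtaining $h$. Choose $\Lambda\ge2$ such that

$$\frac{(3K+1)h}{\Lambda-1}\le\frac\eta4.$$

Put $\tau=\Lambda^{-h}/2$ and $\xi_l=\log_\Lambda(f_l/\tau)$.

Let $V_l$ be the set of values that $\xi_l$ can take, given the realized variables in $S_{t_l}\cap S_{t_L}$. By (7), $|V_l|\le K$. By the interval property, the sets $S_{t_l}\cap S_{t_L}$ increase with $l$. Thus $X_{t_l}$ determines $V_0,\dots,V_l$. For each seed, $M_l=\{\xi_l>\theta_l\}$ is therefore a $t_l$-event. Since $f_0=1_A$, we have $M_0=A$.

Let $W$ be the number of losses along the realized path, averaged over the seed. A loss requires the event $\mathcal E$ that some $f_l$ exceeds $\tau$ and some $f_l$ is below $\frac12$. Let $N_k$ count the upcrossings of $[\tau\Lambda^k,\tau\Lambda^{k+1}]$ by $f_L,\dots,f_0$. Lemma 2 gives

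$$W\le\frac\eta4\,1_{\mathcal E}+(3K+1)\sum_{k=0}^{h-1}N_k.$$

Condition on $X_{t_L}$ and apply the maximal inequality for nonnegative martingales. The martingale ever reaches $[0,\frac12]$ with probability at most $2(1-f_L)$. It ever reaches $[\tau,1]$ with probability at most $f_L/\tau$. Each upcrossing, once begun, is completed with probability at most $1/\Lambda$. Hence, for $j\ge1$,

$$Q(N_k\ge j\mid X_{t_L})\le\min\Big\{2(1-f_L)\Lambda^{-j},\ \frac{f_L}{\tau}\Lambda^{1-j}\Big\}.$$

Summing over $j$ and $k$, and bounding the probability of $\mathcal E$ in the same two ways, we obtain

$$E_Q[W\mid X_{t_L}]\le\min\Big\{\eta(1-f_L),\ \frac\Lambda\tau f_L\Big\}.$$

Use the first bound on $B$ and the second on $B^c$:

$$E_Q[W]\le\eta\,Q(B\setminus A)+\frac\Lambda\tau\,Q(A\setminus B).$$

For some seed, $\sum_{l=1}^LQ(M_{l-1}\setminus M_l)$ is at most this amount. Finally, $M_L\subseteq\{f_L>\tau\}$, so $Q(M_L\setminus B)\le Q(A\setminus B)/\tau$. This proves (6) with $\Delta(\eta)=(\Lambda+1)/\tau$.

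*Step 4: Decomposing the timeline*

A node is *inner* to $[i,j]$ if its interval lies in $(i,j)$. Say that $[i,j]$ *holds* $H_\rho$ if its inner nodes include a copy of $H_\rho$ with at most $2\rho$ nodes present at any date.

We prove by induction on $\rho\ge1$ that every window that does not hold $H_\rho$ is tame, with a function depending only on $\rho$ and $r$. Below, "tame" always includes this uniformity. Since $[0,m]$ does not hold $H_r$, this will finish the proof.

Fix such a window $[i,j]$. Call a date *narrow* if at most $2(\rho-1)$ nodes inner to $[i,j]$ are present at it.

*(a) A subwindow $[u,v]$ without narrow dates is tame.*

If $\rho=1$, there are no inner nodes, so every date is narrow. Let $\rho>1$. Suppose that $[u,t]$ and $[t,v]$ both hold $H_{\rho-1}$. The two copies are unlinked, and together they use at most $2(\rho-1)$ nodes at any date. Unused nodes inner to $[i,j]$ therefore cover $[u,v]$. A minimal such cover is connected and is linked to every set in both copies. It adds at most two nodes at any date. So $[i,j]$ holds $H_\rho$, a contradiction.

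If $[u,v]$ does not hold $H_{\rho-1}$, it is tame by induction. Otherwise, let $t$ be the first date for which $[u,t]$ holds it. Neither $[u,t-1]$ nor $[t,v]$ holds it, so both are tame. Step 1 joins them across $[t-1,t]$.

Next, call nodes in $S_i\setminus S_j$ *departing* and nodes in $S_j\setminus S_i$ *arriving*. A subwindow $[u,v]$ is *quiet* if no departing node has its last date in $[u,v-1]$, or if no arriving node has its first date in $[u+1,v]$.

*(b) A quiet subwindow is tame.*

By (a), we may assume it has narrow dates $t_0<\dots<t_L$. Each $[t_{l-1},t_l]$ consists of at most two steps and at most one subwindow without narrow dates. It is tame by (a) and Step 1. The same holds for the parts before $t_0$ and after $t_L$.

If there are no departures, every node of $S_{t_l}$ that is not inner to $[i,j]$ belongs to $S_{t_L}$. Thus (7) holds with $w=2(\rho-1)$. If there are no arrivals, its time reversal holds. Steps 3 and 1 now prove (b).

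*(c) The window $[i,j]$ consists of at most $4r$ quiet subwindows and steps.*

Set $v_0=i$. As long as possible within $[i,j]$, let $v_l$ be the first date for which $[v_{l-1},v_l]$ is not quiet. Each such piece consists of a quiet subwindow and a step, and the final remainder is quiet. It suffices to show that $v_{2r}$ does not exist.

Suppose it does. For $k=1,\dots,r$, choose an arriving node $h_k$ whose first date lies in $[v_{2k-2}+1,v_{2k-1}]$. Choose a departing node $g_k$ whose last date lies in $[v_{2k-1},v_{2k}-1]$. The $g_k$ form a clique in $S_i$, and the $h_k$ form a clique in $S_j$. By Lemma 1, $g_k$ and $h_{k'}$ are linked exactly when $k'\le k$. Hence $g_1,\dots,g_r,h_1,\dots,h_r$ induce $L_r$, a contradiction.

By (b), (c) and Step 1, $[i,j]$ is tame. ∎

## References

Ambuehl, S., R. Bhui and H. Thysen (2026), "Mental Models of Causal Structure in Economics and Psychology," arXiv:2603.29070.

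Burkovskaya, A. and E. Starkov (2026), "Causal Persuasion," arXiv:2604.20664.

Cherny, A. and P. Grigoriev (2007), "Dilatation Monotone Risk Measures Are Law Invariant," *Finance and Stochastics* 11.

Cowell, R., P. Dawid, S. Lauritzen and D. Spiegelhalter (1999), *Probabilistic Networks and Expert Systems*, Springer.

Eliaz, K. and R. Spiegler (2018, 2020), "A Model of Competing Narratives," arXiv:1811.04232; revised version in *American Economic Review* 110, 3786–3816.

Eliaz, K., R. Spiegler and Y. Weiss (2021), "Cheating with Models," *American Economic Review: Insights* 3; working paper version, arXiv:1911.01251.

Fritz, T. and N. Rivera (2025), "Dynamics from Iterated Averaging," arXiv:2508.21416.

Lauritzen, S. (1996), *Graphical Models*, Oxford University Press.

Schwartzstein, J. and A. Sunderam (2021), "Using Models to Persuade," *American Economic Review* 111.

Shannon, C. (1949), "Communication Theory of Secrecy Systems," *Bell System Technical Journal* 28.

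Sonin, I. (1987), "A Theorem on Separation of Jets and Some Properties of Random Sequences," *Stochastics* 21.

Sonin, I. (2008), "The Decomposition-Separation Theorem for Finite Nonhomogeneous Markov Chains and Related Problems," in *Markov Processes and Related Topics*, IMS Collections 4.

Spiegler, R. (2016), "Bayesian Networks and Boundedly Rational Expectations," *Quarterly Journal of Economics* 131.

Spiegler, R. (2017), "'Data Monkeys': A Procedural Model of Extrapolation from Partial Statistics," *Review of Economic Studies* 84.
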